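\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Small coalitions in the graph energy game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph energy game is superadditive, so splitting a graph into induced subgraphs cannot increase the total energy. We study how much energy has to be lost. For $2\le k\le n$, every graph on $n$ vertices can be split into parts of at most $k$ vertices which keep at least a fraction $\frac1{64}\sqrt{(k-1)/(n-1)}$ of its energy, and this order is optimal. For $k=\lfloor sn\rfloor$, when first $n\to\infty$ and then $s\to0$, the optimal fraction is $(\frac{8}{3\pi}+o(1))\sqrt s$. The matching examples are built from Hadamard matrices and expanders.
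\end{abstract}

\maketitle

\section{Introduction}

In this work we ask how much of the energy of a graph can be obtained from its small induced subgraphs.

The energy $\En(G)$ of a graph $G=(V,E)$, introduced by Gutman \cite{Gut}, is the trace norm of its adjacency matrix. G.~Arizmendi and O.~Arizmendi \cite{AA} turned it into a cooperative game: the players are the vertices, and a coalition $S$ is worth the energy $w(S)$ of the subgraph it induces. They proved that this game is superadditive and that the vertex energies $\En_G(v)$ of \cite{AJ} form a payoff in its core, that is,
\begin{equation}\label{core}
\sum_{v\in S}\En_G(v)\ge w(S)\quad\text{for all } S\subset V,\qquad\text{with equality for } S=V.
\end{equation}
They also pointed out that \eqref{core} is a tool for bounding $\En(G)$ from below.

We want to know how strong this tool is when only coalitions of at most $k$ players are used. Let $\gamma(n,k)$ be the largest number such that every graph on $n$ vertices has a partition into such coalitions with total value at least $\gamma(n,k)\En(G)$. We prove that
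\[
\frac1{64}\sqrt{\frac{k-1}{n-1}}\le\gamma(n,k)\le\sqrt{\frac{k-1}{n-1}}\qquad(2\le k\le n).
\]
The upper bound comes from the star, which one might expect to be the worst graph. This is not so in general. Our main result is that
\[
\gamma(n,\lfloor sn\rfloor)=\Bigl(\frac8{3\pi}+o(1)\Bigr)\sqrt s\qquad\text{as first $n\to\infty$ and then $s\to0$,}
\]
where $8/(3\pi)=0.848\ldots$. Both lower bounds hold for all real symmetric matrices. Both upper bounds are given by simple graphs, and they persist if partitions are replaced by arbitrary nonnegative combinations of the inequalities \eqref{core} with $|S|\le k$.

Let us compare with earlier work. When $k$ divides $n$, a random partition and the triangle inequality give $\gamma(n,k)\ge(k-1)/(n-1)$. For a perfect matching a random partition gives no more, so the partition has to be adapted to the graph. For $k=2$ the order $n^{-1/2}$ follows from the bound $\En(G)\le2\tau\sqrt\Delta$ of Wang and Ma \cite{WM}, where $\tau$ is the vertex cover number and $\Delta$ the maximum degree. We are not aware of an earlier result for general $k$. Paving theorems \cite{RS} go in the opposite direction, since they look for partitions with small operator norm. The semicircle constant $8/(3\pi)$ also governs the energy of a random graph \cite{Nik}. Finally, \emph{random} principal submatrices of conference matrices obey the Kesten--McKay law \cite{MMP}. In our examples we need this law for \emph{all} submatrices of a given proportion.

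The rest of the paper is organized as follows. Section 2 contains the preliminaries. In Section 3 we pass to a dual norm and obtain the lower bound for all $n$ and $k$. In Section 4 we prove the lower bound with the sharp constant. We treat matrices with small entries in 4.1, construct a random subgraph in 4.2, and use it to reach the general case in 4.3. Section 5 gives the examples, and Section 6 some open questions.

\section{Preliminaries}

\subsection{Matrices and graph energy}

Graphs are finite and simple, and matrices are real and symmetric, unless we say otherwise. We write $\|Z\|$, $\|Z\|_1$ and $\|Z\|_2$ for the operator, trace and Frobenius norms, and call $Z$ a contraction if $\|Z\|\le1$. We also put
\[
\rho(Z)=\max_i\Bigl(\sum_{j\ne i}Z_{ij}^2\Bigr)^{1/2}\le\|Z\|.
\]
For $\tau>0$, the matrix $Z^{>\tau}$ is obtained from $Z$ by replacing its eigenvalues in $[-\tau,\tau]$ by zero. Thus $\|Z-Z^{>\tau}\|\le\tau$.

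The principal submatrix on a set $S$ is denoted by $Z_S$. If $A$ is the adjacency matrix of $G$, then $\En(G)=\|A\|_1$ and $w(S)=\|A_S\|_1$. For a partition $\cP$ of the indices, $Z_\cP$ is obtained by erasing the entries between different parts. This operation does not increase any of the three norms.

\subsection{Small coalitions}

A \emph{$k$-partition} is a partition whose parts have at most $k$ elements. We always assume $2\le k\le n$.

\begin{defi}
For an $n\times n$ matrix $A$, let $N_k(A)$ be the maximum of $\|A_\cP\|_1$ over all $k$-partitions $\cP$.
\end{defi}

Then $N_k$ is a norm, and $\gamma(n,k)$ is the minimum of $N_k(A)/\|A\|_1$ over the nonzero adjacency matrices of size $n$.

\begin{defi}
A payoff $x\in\mathbb R^V$ is \emph{$k$-rational} if $x(S):=\sum_{i\in S}x_i\ge w(S)$ whenever $|S|\le k$.
\end{defi}

\subsection{The semicircle and Kesten--McKay laws}

The semicircle law $\sigma$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and $\int|x|\,d\sigma=8/(3\pi)$. For nonreal $z$, the number $\beta=\int(z-x)^{-1}d\sigma$ satisfies
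\begin{equation}\label{cauchy}
|\beta|<1,\qquad\beta+\beta^{-1}=z,\qquad\int\frac{x}{z-x}\,d\sigma=\beta^2.
\end{equation}

We need one fact from free probability, see \cite[Lecture 14]{NS}. Let $p$ be a projection of trace $\alpha\in(0,1/2]$, free from a self-adjoint element $u$ with $u^2=1$ and trace zero. Then the law of $pup$ in the compressed algebra is the rescaled Kesten--McKay law
\[
d\mu_\alpha=\frac{\sqrt{4\alpha(1-\alpha)-x^2}}{2\pi\alpha(1-x^2)}\,dx,\qquad x^2\le4\alpha(1-\alpha).
\]
Writing $1-2\alpha=\cos\vartheta$ with $0<\vartheta\le\pi/2$, an elementary integration gives
\begin{equation}\label{kappa}
\kappa(\alpha):=\int|x|\,d\mu_\alpha=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi\alpha}=\frac4{\pi\alpha}\int_0^\alpha\arcsin\sqrt t\,dt.
\end{equation}
So $\kappa$ is increasing, $\kappa(1/2)=2/\pi$, and $\kappa(\alpha)\sim\frac8{3\pi}\sqrt\alpha$ as $\alpha\to0$.

\subsection{Hadamard matrices and expanders}

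If $m$ is a power of $2$, we denote by $\mathsf H_m$ the normalized Sylvester matrix of size $m$. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$.

By Friedman's theorem \cite{Fr} (see also \cite{Bor}), for every even $m\ge4$ and all large $N$ there is an $m$-regular graph on $N$ vertices whose eigenvalues, apart from the largest one, lie in $[-2\sqrt m,2\sqrt m]$.

\section{The energy of small coalitions}

In this section we bound $\gamma(n,k)$ from below for all $n$ and $k$. The plan is to write the sign of the adjacency matrix as an average of block diagonal matrices of controlled norm.

\subsection{A dual norm}

Let $\nu(Z)=\max\{\Tr(AZ):N_k(A)\le1\}$ be the norm dual to $N_k$. Since $\|A\|_1=\Tr(AU)$ for some contraction $U$, we have
\begin{equation}\label{dual}
\|A\|_1\le N_k(A)\max_{\|U\|\le1}\nu(U).
\end{equation}
We will use the inequality $\nu(\E Z)\le\E\,\nu(Z)$ without comment, together with the following facts.

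\begin{lem}\label{basic}\leavevmode
\begin{enumerate}[(a)]
\item $\|Z\|\le\nu(Z)$, with equality if $Z=Z_\cP$ for some $k$-partition $\cP$.
\item If $B$ has zero diagonal and $\sum_j|B_{ij}|\le b$ for all $i$, then $\|B\|\le b$ and $\nu(B)\le3b/2$.
\item If $R$ is a random matrix with $\Prob(R_{ij}\ne0)\le p$ for all $i\ne j$, then $\rho(\E R)^2\le p\max_i\E(R^2)_{ii}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The inequality is dual to $N_k\le\|\cdot\|_1$. If $Z=Z_\cP$, then $\Tr(AZ)=\Tr(A_\cP Z)\le N_k(A)\|Z\|$.

(b) The first bound is the usual row sum bound. The matrix $(|B_{ij}|/b)$ is doubly substochastic, so it is a convex combination of partial permutation matrices with zero diagonal, not necessarily symmetric. The arcs of a partial permutation form paths and cycles, and hence split into three matchings. On each matching $\sum|A_{ij}|\le N_k(A)/2$, because $\|A_{\{i,j\}}\|_1\ge2|A_{ij}|$.

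(c) By Cauchy--Schwarz, $(\E R_{ij})^2\le p\,\E R_{ij}^2$. Now sum over $j\neq i$.
\end{proof}

\subsection{Reversing superadditivity}

The next estimate is in the spirit of the noncommutative Rosenthal inequalities \cite{JX}, but it has no term for the largest entry. The method of truncating and then absorbing the error is taken from Haagerup and Musat \cite{HM}.

\begin{prop}\label{rough}
Let $t=2(n-1)/(k-1)$. Every $n\times n$ matrix $Z$ satisfies
\[
\nu(Z)\le45\max\{\|Z\|,\sqrt t\,\rho(Z)\}.
\]
\end{prop}

\begin{proof}
Adding zero rows and columns does not change $N_k$, so it does not decrease $\nu$. We may thus work in size $n'$, the least multiple of $k$ with $n'\ge n$. Put $r=(n'-1)/(k-1)\le t$, and let $C$ be the maximum of $\nu$ on the compact set
\[
\mathcal B=\{Z:\|Z\|\le1,\ \rho(Z)^2\le1/r\}.
\]
It is enough to show that $C\le45$.

Write $Z\in\mathcal B$ as $D+B+Y$, where $D$ is its diagonal and $B$ contains the off-diagonal entries larger than $1/r$ in absolute value. Then $\sum_j|B_{ij}|\le r\rho(Z)^2\le1$. Lemma \ref{basic} gives $\nu(D+B)\le5/2$ and $\|Y\|\le3$. Also $|Y_{ij}|\le1/r$ and $(Y^2)_{ii}\le1/r$.

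Let $\cP$ be a uniformly random partition into parts of size $k$, and let $W=rY_\cP$. Let $p_l$ be the probability that $l+1$ given indices lie in one part, with $p_l=0$ for $l\ge k$. Then $1/r=p_1\ge p_2\ge p_3$ and $p_l\le r^{-l}$. Since $Y$ has zero diagonal, $\E W=Y$ and
\[
\E W^2=r^2p_2Y^2+r^2(p_1-p_2)\operatorname{diag}(Y^2)\le10I.
\]
In a closed walk $i,a,b,c,i$ the only possible coincidences are $b=i$ and $a=c$. Therefore
\begin{align*}
\E(W^4)_{ii}&=r^4p_3(Y^4)_{ii}+r^4(p_2-p_3)\Bigl((Y^2)_{ii}^2+\sum_aY_{ia}^2(Y^2)_{aa}\Bigr)\\
&\qquad+r^4(p_1-2p_2+p_3)\sum_aY_{ia}^4\ \le\ 9+2+1.
\end{align*}

Let $R=W^{>20}$. From $\pm R\le W^2/20$ we get $\|\E R\|\le1/2$. From $R^2\le W^4/400$ and Lemma \ref{basic}(c) we get $\rho(\E R)^2\le12/(400r)$. Hence $2\E R\in\mathcal B$. Since $\nu(W-R)\le20$ by Lemma \ref{basic}(a), it follows that $\nu(Y)\le20+C/2$. Thus $C\le5/2+20+C/2$, and so $C\le45$.
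\end{proof}

\begin{thm}\label{order}
For $2\le k\le n$, every real symmetric $n\times n$ matrix $A$ satisfies
\[
N_k(A)\ge\frac1{64}\sqrt{\frac{k-1}{n-1}}\,\|A\|_1.
\]
\end{thm}

\begin{proof}
Combine \eqref{dual} with Proposition \ref{rough}, using $\rho(U)\le1$ and $45\sqrt2<64$.
\end{proof}

Applying the theorem to $A_T$, we see that satisfying the small coalitions gives a guarantee to all the others.

\begin{cor}
If $x$ is $k$-rational and $|T|\ge k\ge2$, then $x(T)\ge\frac1{64}\sqrt{(k-1)/(|T|-1)}\;w(T)$.
\end{cor}

\section{The sharp constant}

Throughout this section $r\ge2$ is an integer and $k=\lfloor n/(r-1)\rfloor$. The size $n$ is taken large after $r$ and all other parameters have been fixed. Proposition \ref{rough} then gives
\begin{equation}\label{rough2}
\nu(Z)\le64\max\{\|Z\|,\sqrt r\,\rho(Z)\}.
\end{equation}
Our aim is to show that contractions satisfy $\nu(U)\le(3\pi/8+o(1))\sqrt r$.

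\subsection{Flat matrices}

\begin{defi}
A matrix $X$ is \emph{$\delta$-flat} if it has zero diagonal, $\|X\|\le\delta\sqrt r$, and $|X_{ij}|\le\delta/\sqrt r$ for all $i,j$.
\end{defi}

For these matrices a random partition is good enough. We need a version of the semicircle law which controls both quantities in \eqref{rough2}. Its proof uses the familiar link between paths and Chebyshev polynomials, as in \cite{FS}.

\begin{lem}\label{semi}
Let $\phi:\mathbb R\to\mathbb R$ be odd, continuous and compactly supported, and let $c=\int x\phi\,d\sigma$. Let $X$ be a $\delta$-flat matrix, of any size, whose rows are unit vectors. Color the indices independently and uniformly with $r$ colors, let $\cP$ be the partition into color classes, and put $T=\E\,\phi(\sqrt rX_\cP)$. Then
\[
\|T\|\to0\quad\text{and}\quad\rho(\sqrt r\,T-cX)\to0\qquad\text{as }\delta\to0,
\]
uniformly in $r$ and $X$.
\end{lem}

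\begin{proof}
Assume $\delta\le1$, and note that $1/r\le\delta^2$ because $\|X\|\ge1$. Let $\xi_i$ be the indicator that $i$ has the first color, and put
\[
\theta_i=\sqrt r\,\xi_i,\qquad\zeta_i=\theta_i-r^{-1/2},\qquad W_{ij}=\sqrt r\,\xi_iX_{ij}\xi_j.
\]
Then $\E\theta_i^2=1$, $\E\zeta_i=0$ and $\E\zeta_i^2=1-1/r$. Since $\phi(0)=0$, the symmetry between the colors gives $T_{ij}=\E[\theta_i\phi(W)_{ij}\theta_j]$. We regard $W$ as a self-adjoint operator on the Hilbert space of random vectors, with norm $\|f\|^2=\E\sum_i|f(i)|^2$. For sums over tuples of distinct indices, orthogonality of the monomials gives
\begin{equation}\label{chaos}
\E\Bigl(\sum b_{j_1\dots j_l}\zeta_{j_1}\cdots\zeta_{j_l}\Bigr)^2\le l!\sum b_{j_1\dots j_l}^2.
\end{equation}

Fix a real unit vector $u$. To a path $P=(i_0,\dots,i_l)$, that is, a tuple of distinct indices, we give the weight $a_P=X_{i_0i_1}\cdots X_{i_{l-1}i_l}u_{i_l}$. Since $(X_{ij}^2)$ is doubly stochastic, the sum of $a_P^2$ over all paths of length $l$ is at most $1$. Define
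\[
q_l(i)=\sum_{P:\,i_0=i}a_P\,\zeta_{i_1}\cdots\zeta_{i_l},\qquad f_l(i)=\theta_iq_l(i),\qquad q_{-1}=f_{-1}=0.
\]
As $q_l(i)$ does not depend on $\xi_i$, the $f_l$ are orthogonal and $\|f_l\|=\|q_l\|\le\sqrt{l!}$. We claim that
\begin{equation}\label{rec}
\|Wf_l-f_{l+1}-f_{l-1}\|=O_l(\delta).
\end{equation}
Indeed, $(Wf_l)(i)=\theta_ih(i)$, where
\[
h(i)=\sum_PX_{ii_0}\bigl(\zeta_{i_0}+r^{-1/2}\bigr)a_P\,\zeta_{i_1}\cdots\zeta_{i_l}
\]
and $\zeta_i$ is replaced by its value $\sqrt r(1-1/r)$ on the event $\xi_i=1$. So the norm in \eqref{rec} equals $\|h-q_{l+1}-q_{l-1}\|$. Terms with $i_0=i$ vanish, and we split the others into four groups.
\begin{enumerate}
\item The terms with $i\notin P$ and the factor $\zeta_{i_0}$ add up to $q_{l+1}(i)$.
\item The terms with $i\notin P$ and the factor $r^{-1/2}$ add up to the average over $\xi_i$ of $r^{-1/2}(Xq_l)(i)$. This vector has norm at most $\delta\sqrt{l!}$.
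\item For $1\le t\le l$, the terms with $i=i_t$ and the factor $\zeta_{i_0}$ have coefficients bounded by $\sqrt r|X_{ii_0}a_P|\le\delta|a_P|$. By \eqref{chaos} they contribute $O_l(\delta)$.
\item In the terms with $i=i_t$ and the factor $r^{-1/2}$, we sum first over $i_0$. With $P'=(i_1,\dots,i_l)$, the coefficient becomes
\[
(1-1/r)\bigl((X^2)_{i_ti_1}+e\bigr)a_{P'},\qquad|e|\le l\delta^2/r.
\]
For $t=1$ we have $(X^2)_{ii}=1$, and we obtain $q_{l-1}$ up to an error $O_l(\delta)$. For $t\ge2$ we use $X_{i_1i_2}^2\le\delta^2/r$ and $\sum_{i_1}(X^2)_{i_ti_1}^2=(X^4)_{i_ti_t}\le\delta^2r$. These give $\sum_{P'}(X^2)_{i_ti_1}^2a_{P'}^2\le\delta^4$, so by \eqref{chaos} the contribution is $O_l(\delta)$.
\end{enumerate}
This proves \eqref{rec}. From $\langle Wf_l,f_{l+1}\rangle=\langle f_l,Wf_{l+1}\rangle$ and $\|f_0\|=1$ we then get $\|f_l\|=1+O_l(\delta)$.

Let $y$ be a real random vector with $\|y\|\le1$, orthogonal to $f_l$ for all $l\ge2$. For $\psi\in C_0(\mathbb R)$ put
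\[
\Phi(\psi)=\langle\psi(W)f_0,y\rangle-\langle f_0,y\rangle\int\psi\,d\sigma-\langle f_1,y\rangle\int x\psi\,d\sigma,
\]
so that $|\Phi(\psi)|\le3\sup|\psi|$. For nonreal $z$ and $L\ge1$, equations \eqref{cauchy} and \eqref{rec} give
\[
(z-W)\sum_{l=0}^L\beta^{l+1}f_l=f_0+\beta^{L+2}f_L-\beta^{L+1}f_{L+1}+O_L(\delta).
\]
Hence, for $\psi(x)=(z-x)^{-1}$, we have $|\Phi(\psi)|\le(2|\beta|^{L+1}+O_L(\delta))/|\operatorname{Im}z|$. As $L$ is arbitrary, $\Phi(\psi)\to0$ when $\delta\to0$. These functions span a dense subspace of $C_0(\mathbb R)$, and $\int\phi\,d\sigma=0$. Thus, uniformly in $r$, $X$, $u$ and $y$,
\begin{equation}\label{test}
\langle\phi(W)f_0,y\rangle=c\langle f_1,y\rangle+o(1).
\end{equation}

Let $v$ be a real unit vector. The vector $y(i)=\theta_iv_i$ is orthogonal to $f_l$ for all $l\ge1$, so \eqref{test} reads $v^{\top}Tu=o(1)$. This is the first assertion. Next let $u=e_a$ be a coordinate vector and suppose $v_a=0$. The vector $y(i)=\theta_a\theta_iv_i$ has norm one and is orthogonal to $f_l$ for $l\ge2$. Since $\theta_a^2=\sqrt r\,\theta_a$, now \eqref{test} reads $\sqrt r(Tv)_a=c(1-1/r)(Xv)_a+o(1)$. This is the second assertion.
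\end{proof}

\begin{prop}\label{flat}
For every $\eps>0$ there is $\delta\in(0,\eps)$ such that, for $r\ge\delta^{-2}$ and $n$ large, every $\delta$-flat $n\times n$ matrix $X$ with $\rho(X)\le1$ satisfies $\nu(X)\le(3\pi/8+\eps)\sqrt r$.
\end{prop}

\begin{proof}
Choose $\phi$ as in Lemma \ref{semi}, with $|\phi|\le1$ and so close to the sign function that $0<1/c<3\pi/8+\eps/2$. Let $C=\left(\begin{smallmatrix}0&\mathsf H_m\\\mathsf H_m&0\end{smallmatrix}\right)$ with $m\ge r/\delta^2$, and let $D$ be diagonal with $D_{ii}^2=1-(X^2)_{ii}$. The matrix $X\otimes I+D\otimes C$ is $2\delta$-flat, has unit rows, and contains $X$ as a principal submatrix. Apply Lemma \ref{semi} to it, and let $T_0$ be the corresponding $n\times n$ submatrix of $T$.

The matrix $T_0$ is an average of contractions which are block diagonal for the color classes of $\{1,\dots,n\}$. With probability tending to $1$ as $n\to\infty$, all these classes have at most $k$ elements, and then the contraction has $\nu\le1$. In any case it has $\nu\le64\sqrt r$. So $\nu(T_0)\le1+\delta$ for $n$ large.

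On the other hand, $\|\sqrt r\,T_0-cX\|\le(\|T\|+\delta)\sqrt r$. By Lemma \ref{semi} and \eqref{rough2}, $\nu(\sqrt r\,T_0-cX)/\sqrt r\to0$ uniformly as $\delta\to0$. Hence $c\,\nu(X)\le(1+o(1))\sqrt r$, and the claim follows for small $\delta$.
\end{proof}

\subsection{A random subgraph}

The difficult entries of a contraction are those of order exactly $r^{-1/2}$. They form a graph with degrees $O(r)$, so a random coloring keeps on average only $O(1)$ of them in each row. We now build a coloring which keeps many more, as long as they do not lie on many short cycles.

\begin{defi}
Fix $d$, $g$ and $\eta>0$, and let $\Gamma$ be a graph of maximum degree at most $d$. An edge of $\Gamma$ is \emph{cyclic} if, for some $2\le l<g$, its ends are joined by at least $\eta d^{l-1}$ paths of length $l$.
\end{defi}

\begin{lem}\label{sub}
Let $\lambda,D\ge1$ and $g\ge4$ be integers, and put
\[
d=\lambda r,\qquad\Delta=\lceil32e^{2\lambda}\rceil D,\qquad M=\lceil e^\lambda D!/\lambda^D\rceil,\qquad\eta=\frac1{8g(\lambda M)^g}.
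\]
For $r$ large and then $n$ large, every graph $\Gamma$ on $n$ vertices with maximum degree at most $d$ has a random spanning subgraph $F$ such that:
\begin{enumerate}[(i)]
\item $F$ has maximum degree at most $\Delta$, has no cycle of length at most $g$, and its components have at most $k$ vertices;
\item each non-cyclic edge of $\Gamma$ belongs to $F$ with probability at least $D/(10d)$;
\item any two distinct vertices lie in the same component of $F$ with probability at most $M^2/r$.
\end{enumerate}
\end{lem}

\begin{proof}
Declare each vertex active or passive by a fair coin, and condition for the moment on these choices. For an active vertex $j$, let $N(j)$ be the set of its passive neighbors, completed to size $d$ with dummy vertices used only by $j$. Passive and dummy vertices get independent uniform colors among $r$.

Each active vertex $j$ draws $M$ independent uniform colors. It takes the first of them which appears exactly $D$ times in $N(j)$, and \emph{selects} these $D$ vertices. If there is no such color, it takes its first draw and selects nothing. By a union bound over the draws,
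\begin{equation}\label{mono}
\Prob(l+1\text{ given vertices have the same color})\le M^{l+1}r^{-l}.
\end{equation}

Let $F_0$ join each active vertex to the non-dummy vertices it selects. Obtain $F_1$ by deleting all edges which lie on a cycle of $F_0$ of length at most $g$. Obtain $F_2$ by deleting all edges at vertices whose degree in $F_1$ exceeds $\Delta$; such vertices are passive. Finally, let $F=F_2$ if every color class contains at most $k$ vertices of $\Gamma$, and let $F$ have no edges otherwise. The components of $F$ are monochromatic, so (i) and (iii) hold.

For (ii), let $ij$ be a non-cyclic edge with $i$ passive and $j$ active. As $r\to\infty$, the numbers of occurrences in $N(j)$ of the $M$ draws converge to independent Poisson variables of mean $\lambda$. Put $p=e^{-\lambda}\lambda^D/D!$, so that $1\le Mp\le2$. The probability that $j$ selects something tends to $1-(1-p)^M>1/2$. By symmetry among the elements of $N(j)$, we get $\Prob(ij\in F_0)\ge D/(2d)$ for $r$ large. Next, by \eqref{mono},
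\[
\Prob(ij\in F_0\setminus F_1)\le\sum_{l=2}^{g-1}\eta d^{l-1}M^{l+1}r^{-l}\le\frac{\eta g(\lambda M)^g}d\le\frac D{8d}.
\]
If $ij$ and another edge $ij'$ both lie in $F_1$, then the sets selected by $j$ and $j'$ meet only in $i$, since otherwise these edges would lie on a $4$-cycle of $F_0$. A union bound over the two sets shows that this has probability at most
\[
\Bigl(\binom{d-1}{D-1}r^{1-D}\,\frac Mr\Bigr)^2\le\Bigl(\frac{2e^\lambda D}d\Bigr)^2.
\]
There are at most $d$ choices of $j'$, so Markov's inequality gives
\[
\Prob(ij\in F_1\setminus F_2)\le\frac{4e^{2\lambda}D^2}{d\Delta}\le\frac D{8d}.
\]
The ends of an edge have different types with probability $1/2$. Hence, without the conditioning, $\Prob(ij\in F_2)\ge D/(8d)$.

Finally, the color of each vertex is uniform, and the colors of two vertices at distance at least $3$ are independent. The size of a color class thus has mean $n/r$ and variance $O(nd^2)$. By Chebyshev's inequality $\Prob(F\ne F_2)\to0$ as $n\to\infty$, which gives (ii).
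\end{proof}

\subsection{Reduction to flat matrices}

\begin{prop}\label{reduce}
Let $\delta>0$. For $r$ large and then $n$ large, every $n\times n$ contraction $U$ admits a $\delta$-flat matrix $X$ with $\rho(X)\le1+\delta$ and $\nu(U-X)\le\delta\sqrt r$.
\end{prop}

\begin{proof}
We first fix the parameters of Lemma \ref{sub}. Choose $\lambda$ so that $\eps=\lambda^{-1/2}\le\delta/6$. Choose $D$ so that $40\lambda^2\sqrt\Delta\le D$, which is possible because $\Delta$ is linear in $D$. Choose an even $g\ge4$ with $2^g\ge M^4$. None of these depends on $r$. Put $\tau=\eps\sqrt r$, and let $\Gamma$ be the graph of the pairs $i\ne j$ with $|U_{ij}|>\eps/\sqrt r$. Its maximum degree is at most $d=\lambda r$.

\smallskip
\emph{Step 1: cyclic edges.} Let $A_\Gamma$ be the adjacency matrix of $\Gamma$, and put
\[
\omega_{iv}=\frac1g\sum_{l=1}^gd^{1-l}(A_\Gamma^l)_{iv}.
\]
Then $0\le\omega_{iv}\le1$ and $\sum_v\omega_{iv}\le d$. Mark each vertex with probability $1/(4d)$, and let each vertex $i$ \emph{apply} to each marked vertex $v$ with probability $\omega_{iv}$, all independently. For each marked $v$, form a part from the vertices which apply to $v$ and to no other vertex. Leave the remaining vertices as singletons. The resulting partition $\mathcal Q$ has parts of size at most $gd^g\le k$.

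Let $\pi_{ij}$ be the probability that $i$ and $j$ lie in the same part. The expected number of applications made by $i$ and $j$ is at most $1/2$, and different vertices $v$ act independently. So for a cyclic edge $ij$, with $l$ as in the definition,
\[
\pi_{ij}\ge\frac12\sum_v\frac{\omega_{iv}\omega_{jv}}{4d}\ge\frac{(A_\Gamma^l)_{ij}}{8g^2d^{l-1}}\ge\frac\eta{8g^2}.
\]
Define $Z_0=U$ and $Z_{t+1}=Z_t-\E(Z_t)_{\mathcal Q}$. Then $(Z_t)_{ij}=(1-\pi_{ij})^tU_{ij}$ and $\|Z_t\|\le2^t$, and Lemma \ref{basic}(a) gives $\nu(U-Z_t)\le2^t$. Fix $t\ge1$ with $(1-\eta/(8g^2))^t\le\eps^2$. The matrix $Z_t$ has zero diagonal, and $\nu(U-Z_t)\le\tau$ for $r$ large.

\smallskip
\emph{Step 2: large entries.} Erase from $Z_t$ the entries for which $|U_{ij}|>1/\tau$. In each row their absolute values add up to at most $\tau$, so by Lemma \ref{basic}(b) the erased matrix has $\nu\le3\tau/2$. Write what is left as $Z+H$, where $H$ contains the entries on the non-cyclic edges of $\Gamma$. By Step 1 and the definition of $\Gamma$,
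\[
|Z_{ij}|\le\eps/\sqrt r,\qquad\rho(Z)\le1,\qquad|H_{ij}|\le1/\tau.
\]

\emph{Step 3: non-cyclic edges.} Let $F$ be given by Lemma \ref{sub}. Put $Y_{ij}=H_{ij}/\Prob(ij\in F)$ if $ij$ is a non-cyclic edge lying in $F$, and $Y_{ij}=0$ otherwise. Then $\E Y=H$ and $|Y_{ij}|\le b:=10d/(D\tau)$. Our choice of $D$ says that $4b\sqrt\Delta\le\tau$.

A closed walk of length $g$ in $F$ covers a tree, so at most $2^g\Delta^{g/2}$ such walks start at a given vertex. Hence $R=Y^{>\tau}$ always satisfies
\[
(R^2)_{ii}\le\tau^{2-g}(Y^g)_{ii}\le\tau^{2-g}(2b\sqrt\Delta)^g\le2^{-g}\tau^2\le\tau^2/M^4.
\]
Both $Y$ and $R$ are block diagonal for the components of $F$. Therefore $\nu(H-\E R)\le\tau$, and Lemmas \ref{sub}(iii) and \ref{basic}(c) give
\[
|\E R_{ii}|\le\tau,\qquad|\E R_{ij}|\le\frac{M^2}r\cdot\frac\tau{M^2}=\frac\eps{\sqrt r}\quad(i\ne j),\qquad\rho(\E R)\le\eps.
\]

Let $X$ be $Z$ plus the off-diagonal part of $\E R$. Then $|X_{ij}|\le2\eps/\sqrt r$ and $\rho(X)\le1+\eps$. Adding the errors of the three steps and the diagonal of $\E R$, we get $\nu(U-X)\le5\tau$. Finally $\|X\|\le1+\nu(U-X)\le6\tau$ for $r$ large.
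\end{proof}

We can now prove the lower bound in the main result.

\begin{thm}\label{sharp}
For every $\eps>0$ there is $s_0>0$ with the following property. If $0<s<s_0$ and $n\ge n_0(s,\eps)$, then every real symmetric $n\times n$ matrix $A$ satisfies
\[
N_{\lfloor sn\rfloor}(A)\ge\Bigl(\frac8{3\pi}-\eps\Bigr)\sqrt s\,\|A\|_1.
\]
\end{thm}

\begin{proof}
Take $r=\lceil1/s\rceil+1$, so that $k\le\lfloor sn\rfloor$ and $rs\to1$ as $s\to0$. Given $\eps'>0$, let $\delta<\eps'$ be as in Proposition \ref{flat}. For a contraction $U$, take $X$ from Proposition \ref{reduce} and apply Proposition \ref{flat} to $X/(1+\delta)$. For $s$ small and $n$ large we obtain
\[
\nu(U)\le\bigl(\eps'+(1+\eps')(3\pi/8+\eps')\bigr)\sqrt r.
\]
The theorem follows from \eqref{dual} by taking $\eps'$ small.
\end{proof}

\section{Examples}

We now show that Theorem \ref{order} has the right order and that Theorem \ref{sharp} has the right constant.

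\begin{exa}[Star]
In the star on $n$ vertices, a coalition of $j$ vertices is worth $2\sqrt{j-1}$ if it contains the center, and nothing otherwise. Paying $2\sqrt{k-1}$ to the center and nothing to the leaves is thus $k$-rational. In particular $\gamma(n,k)\le\sqrt{(k-1)/(n-1)}$.
\end{exa}

To do better, we want a graph whose adjacency matrix is close in trace norm to a multiple of an orthogonal matrix, which in turn is almost free from every coordinate projection. The construction follows the pattern of the zig-zag product \cite{RVW}, with a Hadamard matrix in place of the small graph.

\begin{thm}\label{example}
Let $0<s\le1/2$ and $\eps>0$. For all large $n$ there is a graph $G$ on $n$ vertices, with at least one edge, such that
\[
w(S)\le(\kappa(s)+\eps)\frac{|S|}n\,\En(G)\qquad\text{whenever }|S|\le sn.
\]
\end{thm}

\begin{proof}
Let $m\ge4$ be a power of $2$, let $N>m$ be large in terms of $m$, and suppose first that $n=mN$.

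\smallskip
\emph{An orthogonal matrix.} Take an $m$-regular graph on $N$ vertices as in Section 2.4, with adjacency matrix $A_0$. Index the coordinates by its $n$ oriented edges, grouped by initial vertex, and let $\Sigma$ be the permutation matrix which reverses them. The matrix
\[
Q=(I_N\otimes\mathsf H_m)\,\Sigma\,(I_N\otimes\mathsf H_m)
\]
is symmetric and orthogonal, with entries $0$ and $\pm1/m$. Its entrywise square is $K=m^{-2}A_0\otimes J_m$, where $J_m$ is the all-ones matrix. So $K$ is doubly stochastic, has rank at most $n/m$, and has norm at most $2/\sqrt m$ on the vectors of sum zero.

\smallskip
\emph{A matching.} Let $\Lambda$ be the graph which joins $i\ne j$ when $(K^2)_{ij}>0$. Its degrees are at most $m^4$. We claim that there is a perfect matching $\Pi$ of the indices such that, in the multigraph $\Lambda\cup\Pi$, no edge of $\Pi$ lies on a cycle of length at most $2m$. Here two parallel edges count as a cycle.

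We use the switching argument of Erd\H os and Sachs \cite{ES}. Take a largest matching with this property, and suppose that $x\neq y$ are unmatched. Any two unmatched vertices are at distance less than $2m$, or we could match them. As $n$ is large, there is therefore a matching edge $uv$ with both ends at distance more than $2m$ from $x$ and $y$. Replace $uv$ by $xu$ and $yv$. A cycle of length at most $2m$ through a new edge would contain a shorter path of old edges, either from $\{x,y\}$ to $\{u,v\}$ or from $u$ to $v$. The first is excluded by the distances, and the second would have formed a short cycle with $uv$. So the matching was not largest, and the claim follows.

In particular, no closed walk of length at most $2m$ alternates between $\Lambda$ and $\Pi$, since its first repeated vertex would close a forbidden cycle.

\smallskip
\emph{The graph.} Regard $\Pi$ as a permutation matrix and put $H=Q\Pi Q$, which is symmetric and orthogonal. In the sum $H_{ij}=\sum_eQ_{ie}Q_{j,\Pi(e)}$, two nonzero terms would give an alternating closed walk of length $4$, and a nonzero term with $i=j$ would give one of length $2$. Hence $H$ has zero diagonal, its entries are $0$ and $\pm m^{-2}$, and its entrywise square is $K\Pi K$. The matrix $\bar H=(|H_{ij}|)=m^2K\Pi K$ has rank at most $n/m$ and $\|\bar H\|_2=\sqrt n$. Thus $\|\bar H\|_1\le n/\sqrt m$.

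Let $G$ join $i$ and $j$ when $H_{ij}>0$. Its adjacency matrix is $\frac{m^2}2B$, where $B=H+\bar H$, and
\begin{equation}\label{total}
\|B\|_1\ge(1-m^{-1/2})\,n.
\end{equation}

\emph{Its coalitions.} Consider any sequence of such graphs with $m\to\infty$, and of nonempty sets $S$ with $|S|\le sn+m$. We claim that
\begin{equation}\label{claim}
\limsup\|B_S\|_1/|S|\le\kappa(s).
\end{equation}
We may assume that $\alpha=|S|/n$ converges to some $\alpha_0\in[0,s]$. Let $1_S$ be the indicator vector of $S$. If $\alpha_0=0$, the claim follows from
\[
\|B_S\|_1^2\le4|S|\,\|H_S\|_2^2=4|S|\,1_S^\top K\Pi K1_S\le4|S|^2(\alpha+4/m).
\]

Suppose $\alpha_0>0$, and let $P=Q\operatorname{diag}(1_S)Q$. This is a projection, and $P\Pi P$ has the same nonzero eigenvalues as $H_S$. The off-diagonal part $P^\circ$ of $P$ is a contraction supported on $\Lambda$. By the choice of $\Pi$, we have $\Tr(P^\circ\Pi)^l=0$ for $1\le l\le m$. The diagonal of $P$ is the vector $K1_S$, so $\|P-\alpha I-P^\circ\|_1\le2n/\sqrt m$. Replacing one factor at a time, we get
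\[
\frac1n\Bigl|\Tr\bigl((P-\alpha I)\Pi\bigr)^l\Bigr|\le\frac{2l}{\sqrt m}\qquad(1\le l\le m).
\]
Moreover $\Tr P=\alpha n$ and $\Tr\Pi=0$. Since $P^2=P$ and $\Pi^2=I$, these normalized traces determine $\frac1n\Tr(P\Pi)^l$ recursively, and their limits are those of a free pair. Thus the spectral distribution of $H_S$ converges to $\mu_{\alpha_0}$, and $\|H_S\|_1/|S|\to\kappa(\alpha_0)\le\kappa(s)$. As $\|\bar H_S\|_1\le n/\sqrt m$, this proves \eqref{claim}.

By \eqref{total} and \eqref{claim}, for one sufficiently large $m$ the desired inequality holds with $\eps/2$ in place of $\eps$, for all large $N$ and all $|S|\le sn+m$. For the other large values of $n$, add fewer than $m$ isolated vertices.
\end{proof}

Summing over the parts of a partition, and using \eqref{kappa} and Theorem \ref{sharp}, we obtain the main result.

\begin{cor}
For every $\eps>0$ there is $s_0>0$ such that, for $0<s<s_0$ and $n\ge n_0(s,\eps)$,
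\[
\Bigl(\frac8{3\pi}-\eps\Bigr)\sqrt s\le\gamma(n,\lfloor sn\rfloor)\le\Bigl(\frac8{3\pi}+\eps\Bigr)\sqrt s.
\]
\end{cor}

\begin{rem}
In the graphs of Theorem \ref{example}, the equal division of $(\kappa(s)+\eps)\En(G)$ is $\lfloor sn\rfloor$-rational. So no nonnegative combination of the inequalities \eqref{core} with $|S|\le sn$ can prove a lower bound on $\En(G)$ larger than this amount. For instance, even if all induced subgraphs on up to half of the vertices are used, such a bound cannot exceed $(2/\pi+\eps)\En(G)$.
\end{rem}

\section{Conclusions and further questions}

We have measured how much the players of the energy game can lose when only small coalitions may form, and hence how good the bounds coming from small induced subgraphs can be. The order is now known for all $n$ and $k$, and the constant for coalitions which contain a small fixed proportion of the players.

For a fixed proportion $s$ we do not know the exact value, and our proof gives no useful estimate for $s_0$. We expect the graphs of Theorem \ref{example} to remain asymptotically extremal.

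\begin{conj}
For every integer $r\ge2$, we have $\gamma(rk,k)\to\kappa(1/r)$ as $k\to\infty$. In particular, every large graph of even order has a bisection which keeps a fraction $2/\pi-o(1)$ of its energy.
\end{conj}

The same problem can be posed for the $p$-energy games of \cite{AA}. For $1<p<2$ it is natural to ask whether the optimal fraction is asymptotic to $s^{p/2}\int|x|^p\,d\sigma$.

\begin{thebibliography}{99}
\bibitem{AA} G. Arizmendi and O. Arizmendi, The graph energy game, arXiv:2012.14114.
\bibitem{AJ} O. Arizmendi and O. Juarez-Romero, On bounds for the energy of graphs and digraphs, Contemp. Math. 709 (2018), 1--19.
\bibitem{Bor} C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, Ann. Sci. \'Ec. Norm. Sup\'er. 53 (2020), 1393--1439.
\bibitem{ES} P. Erd\H os and H. Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963), 251--257.
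\bibitem{FS} O. Feldheim and S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, Geom. Funct. Anal. 20 (2010), 88--123.
\bibitem{Fr} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008), no. 910.
\bibitem{Gut} I. Gutman, The energy of a graph, Ber. Math.-Statist. Sekt. Forschungsz. Graz 103 (1978), 1--22.
\bibitem{HM} U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, J. Funct. Anal. 250 (2007), 588--624.
\bibitem{JX} M. Junge and Q. Xu, Noncommutative Burkholder/Rosenthal inequalities II: applications, Israel J. Math. 167 (2008), 227--282.
\bibitem{MMP} M. Magsino, D. G. Mixon and H. Parshall, Kesten--McKay law for random subensembles of Paley equiangular tight frames, arXiv:1905.04360.
\bibitem{NS} A. Nica and R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.
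\bibitem{Nik} V. Nikiforov, The energy of graphs and matrices, J. Math. Anal. Appl. 326 (2007), 1472--1475.
\bibitem{RS} M. Ravichandran and N. Srivastava, Asymptotically optimal multi-paving, arXiv:1706.03737.
\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson, Entropy waves, the zig-zag graph product, and new constant-degree expanders, Ann. of Math. 155 (2002), 157--187.
\bibitem{WM} L. Wang and X. Ma, Bounds of graph energy in terms of vertex cover number, Linear Algebra Appl. 517 (2017), 207--216.
\end{thebibliography}

\end{document}
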